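\documentclass[10pt,conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{Theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Preemptive Task-Cloning Algorithms for Known Workload Distributions with a Tight $\Theta(1/\epsilon)$ Competitive Ratio at Speed $1+\epsilon$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Running several copies of a task protects a job against stragglers, but takes machines away from other jobs. Xu and Lau studied this trade-off for MapReduce jobs that arrive online. At speed $1+\epsilon$, they derived a competitive ratio of $(C+1+\epsilon)/\epsilon^2$ for the expected weighted sum of flowtimes, where $C$ measures the parallelism of the benchmark schedule. We reduce the dependence on $\epsilon$ to its optimal order, for independent jobs on identical machines that allow preemption and time-sharing. When the workload distribution of each job is disclosed on arrival, we obtain the ratio $2+2/\epsilon$. This holds for arbitrary precedence graphs and against all adaptive policies that do not see unrevealed workloads. The algorithm is not claimed to be efficient. When only the speedup functions and two moments are known, we give a polynomial-time algorithm for MapReduce jobs with independent task workloads. Its ratio is $O((1+\Delta+\sqrt{C\Delta})/\epsilon)$ against the non-preemptive policies of Xu and Lau's formulation, where $\Delta$ bounds the squared coefficient of variation. Finally, every randomized online algorithm has ratio $\Omega(1/\epsilon)$, already for MapReduce jobs with known deterministic workloads on three machines.
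\end{abstract}

\section{Introduction}
A MapReduce job \cite{DG} consists of map tasks followed by reduce tasks, and each of the two phases lasts as long as its slowest task. A single straggler can therefore hold up a job whose other work is long finished. Clusters respond by running extra copies, either from the moment a task is launched \cite{Dolly} or once it appears to be slow \cite{Mantri}. These copies compete with other jobs for machines. The scheduler must thus decide both how much to clone and whom to serve, without knowing which jobs will arrive next.

Xu and Lau \cite{XL} described the benefit of cloning by a concave speedup function, and took the expected weighted sum of job flowtimes as the objective. Their main theorem concerns an algorithm called SRPTMS+C on machines of speed $1+\epsilon$. The ratio derived in its proof is $(C+1+\epsilon)/\epsilon^2$, where $C$ depends on the optimal schedule and can be as large as the number of machines. This leaves three questions. The first is whether the quadratic dependence on $1/\epsilon$ is needed. The second is whether $C$ can be removed. The third is whether a guarantee holds for the actual race between random copies, which a speedup function describes only on average.

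In this paper we answer all three questions when the workload distributions are known. We also obtain a ratio linear in $1/\epsilon$ from two moments and the speedup functions. Throughout, jobs are independent, and our algorithms may pause tasks and time-share machines. The proof in \cite{XL} also uses this freedom, and Remark~\ref{rem:preempt} explains why it matters. Our contributions are as follows.

\begin{itemize}
\item Following a review of earlier results in Section~\ref{sec:related}, we set up a model that covers speedup functions, racing copies and arbitrary precedence constraints within a job (Section~\ref{sec:model}).
\item For known distributions, we design the algorithm PACE and prove that it is $(1+\epsilon)$-speed $(2+2/\epsilon)$-competitive. The benchmark knows all future arrivals and may preempt, clone and react to stragglers, but it does not see unrevealed workloads. PACE solves a single-job control problem at each arrival, and we do not bound the time this takes (Section~\ref{sec:pace}).
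\item For MapReduce jobs with independent task workloads, we design the polynomial-time algorithm HDF+PC, which uses only means, variances and speedup functions. For $0<\epsilon\le1$ it is $(1+\epsilon)$-speed $O((1+\Delta+\sqrt{C\Delta})/\epsilon)$-competitive against policies that fix the copies of each task at launch and never interrupt them, as in \cite{XL}. Here $\Delta$ is the largest squared coefficient of variation of a workload, and $C$ bounds the number of tasks of one job that the benchmark runs at once (Section~\ref{sec:hdf}).
\item We prove a lower bound of $\Omega(1/\epsilon)$ for randomized online algorithms, with known deterministic workloads and three machines. The order of $1/\epsilon$ in both upper bounds is therefore optimal (Section~\ref{sec:lower}). Section~\ref{sec:conclusion} lists what remains open.
\end{itemize}

\section{Related work}
\label{sec:related}
The closest result after \cite{XL} is due to Xu, de Veciana, Lau and Zhou \cite{XVLZ}, whose SRPT+R algorithm is $(1+\epsilon)$-speed $O(1/\epsilon)$-competitive. It treats unweighted jobs of one task each, replaces the random service of the copies by its mean, and loses a factor that depends on the peak machine rate. Wang, Joshi and Wornell \cite{WJW} analyze the trade-off between latency and machine time for one replicated job. PACE reduces the online problem to a single-job problem of this kind, with a price that varies over time.

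For parallel jobs, the LAPS algorithm of Edmonds and Pruhs \cite{EP} has ratio $O(1/\epsilon^2)$ at speed $1+\epsilon$ under arbitrary speedup curves; see \cite{BKN} for weights. Scalable algorithms are also known for map and reduce tasks on separate machines \cite{MDKS} and for precedence graphs of sequential tasks \cite{ALLM,GGKS}, where the best of these ratios is $O(1/\epsilon^2)$. Chen, Im and Petety \cite{CIP} obtain $O(1/\epsilon^2)$ for jobs of known size with speedup curves on several resources. J\"ager, Lindermayr and Zondervan \cite{JLZ} obtain the same order for unknown sizes on support-submodular polytopes. Several of these algorithms need less information than ours or allow more general resources, and we do not supersede them in those respects. Ratios of order $1/\epsilon$ are known for sequential jobs \cite{FM,AGK}. To our knowledge, neither such a ratio for weighted multi-phase jobs with cloning nor a matching lower bound was known.

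We borrow several ideas. Minimizing the marginal cost of an arriving job goes back to Chadha et al.\ \cite{CGKM}. Pricing machine time by the weight of the alive jobs comes from the dual fitting of Anand, Garg and Kumar \cite{AGK}, which Gupta et al.\ \cite{GMUX} carried over to stochastic completion times. Charging a job for the delay it causes to jobs ahead of it in a fixed order appears in \cite{IKMP,JLZ}. In Section~\ref{sec:hdf} we use the independence of start times and workloads as in \cite{MSU}, and a second-moment argument for queues in the style of Kingman \cite{Kingman}. Preserving a backlog by a stream of small jobs is a standard lower-bound device; see \cite{LR}. Our own ingredients are the pacing rule of Lemma~\ref{lem:pace}, the additive bound of Lemma~\ref{lem:exec}, and the pair of instances behind Theorem~\ref{thm:lower}.

\section{System Model and Problem Formulation}
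\label{sec:model}
The cluster has $M$ identical machines. Time is continuous, and a machine may be shared among tasks. Jobs $J_1,\dots,J_N$ arrive at times $0\le a_1\le\dots\le a_N$ and have weights $w_i>0$. A job is a finite set of tasks with acyclic precedence constraints, and it completes with its last task. In a \emph{MapReduce job}, every map task precedes every reduce task and there are no other constraints. We write $f_i$ for the completion time of $J_i$ and $F_i=f_i-a_i$ for its flowtime. The job is \emph{alive} during $[a_i,f_i)$.

The random workloads of $J_i$ are collected in $\omega_i$. We assume that $\omega_1,\dots,\omega_N$ are independent. Workloads within one job may be dependent, except in Section~\ref{sec:hdf}. Arrival times, weights, task graphs, speedup functions and distributions form the \emph{instance}, which is fixed in advance. An online algorithm learns of $J_i$ at time $a_i$.

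\subsection{Two models of task cloning}
\begin{itemize}
\item In the \emph{speedup model}, which underlies the analysis in \cite{XL}, a task has a random workload and a nondecreasing concave function $s$ with $s(0)=0$, $s(1)=1$ and $s(x)\le x$. On $x\in[0,M]$ machines it can be processed at any rate up to $s(x)$.
\item In the \emph{race model}, every copy of a task has its own random workload. A copy that holds a share $y\le1$ of a machine is processed at rate $y$. Copies can be started, paused or dropped at any time, and the task ends when its first copy does.
\end{itemize}
On machines of speed $1+\epsilon$, all rates are multiplied by $1+\epsilon$.

What has been revealed about $\omega_i$ may depend only on $\omega_i$ and on the amounts of processing that the tasks or copies of $J_i$ have received. For example, the scheduler may see only completions, or it may also receive progress reports. The same observation rule applies to the algorithm and to the benchmark.

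\subsection{Policies, plans and the objective}
A \emph{policy} is a measurable, possibly randomized rule for scheduling an instance on $M$ unit-speed machines. It knows the whole instance, including future arrivals, but learns about the $\omega_i$ only by observation. Its cost is
\[
\cost(P)=\Ex\Big[\sum_i w_iF_i\Big].
\]
For deterministic workloads, the least cost of a policy is the usual offline optimum. We compare algorithms with policies under resource augmentation \cite{KP}.

\begin{definition}
An online algorithm is $(1+\epsilon)$-speed $\lambda$-competitive against a class of policies if, on every instance, its expected weighted sum of flowtimes at speed $1+\epsilon$ is at most $\lambda\cost(P)$ for every $P$ in the class.
\end{definition}

A \emph{plan} for $J_i$ is a policy for the instance that contains $J_i$ alone. It determines a random completion time $T$ and a random machine usage $x(z)\in[0,M]$ at each time $z$, with $x(z)=0$ outside $[a_i,T)$. A plan may wait. We assume that the infimum of $\Ex[T-a_i]$ over all plans is positive and finite. The first algorithm needs only the following two facts about the execution models.

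\begin{prop}
\label{prop:plans}
In both models:
\begin{enumerate}
\item[(a)] A plan can be executed on a private clock $z$ that advances at a varying pace $\theta\in[0,1]$, using $\theta x(z)/(1+\epsilon)$ machines of speed $1+\epsilon$.
\item[(b)] For every policy and every job $J_i$, some plan gives the completion time and machine usage of $J_i$ the same joint distribution as the policy does.
\end{enumerate}
\end{prop}

\begin{proof}
For (a), multiply every allocation of the plan by $\theta/(1+\epsilon)$. In the race model, each rate is then multiplied by $\theta$. In the speedup model these rates are feasible too, because concavity and $s(0)=0$ give $(1+\epsilon)s(\theta x/(1+\epsilon))\ge\theta s(x)$. The job thus goes through the same states and observations as under the plan. For (b), let the plan draw private samples of all $\omega_k$ with $k\ne i$ and simulate the policy. The distribution is unchanged because the jobs are independent.
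\end{proof}

\begin{remark}
\label{rem:preempt}
It is known that extra speed cannot replace preemption for this objective \cite{LTST}. Suppose that a deterministic algorithm of speed $S\ge1$ runs every started task to its end. Take $M=1$ and release a task of workload and weight $1$ at time $0$. If it is started at time $b$, release a task of workload $1/w$ and weight $w\ge1$ at time $b+1/(2S)$. The algorithm pays at least $w/(2S)$, while running the second task first costs at most $b+4$. The ratio is unbounded as $w\to\infty$. SRPTMS+C is described in \cite{XL} as non-preemptive, but its analysis assumes that the prescribed fractional shares are in force at all times. We compare with that analysis.
\end{remark}

\section{Online Scheduling: The workload distributions are known}
\label{sec:pace}
In this section, the full description of $J_i$, including the distribution of $\omega_i$, is disclosed at time $a_i$. We describe PACE and then bound its competitive ratio.

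\subsection{Algorithm Design}
Each job chooses a plan on arrival and keeps it. The scheduler fits the plans into the cluster by slowing their clocks. It does so in such a way that a job never delays a job with a larger index.

Let $K=(1+\epsilon)M$. Let $\mathcal S_i$ be the random schedule that PACE produces if only $J_1,\dots,J_i$ arrive. Let $W_i(t)$ be the weight alive at time $t$ in $\mathcal S_i$, and put
\[
\beta_i(t)=\Ex[W_i(t)],\qquad A_i=\int_0^\infty W_i(t)\,dt,
\]
with $W_0=0$. Thus $A_i$ is the weighted sum of flowtimes in $\mathcal S_i$. The expectation is unconditional. Hence $\beta_{i-1}$ is a deterministic function, which is determined by the descriptions and plans of the first $i-1$ jobs. It serves as the price of machine time for $J_i$. The \emph{bill} of a plan $\pi$ for $J_i$ is
\begin{equation}
\label{eq:bill}
\Gamma_i(\pi)=\Ex\Big[w_i(T-a_i)+\frac1K\int_0^\infty\big(w_i+\beta_{i-1}(z)\big)x(z)\,dz\Big].
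\end{equation}

Let $x_i(\cdot)$ be the machine usage under the plan chosen for $J_i$, and let $z_i$ be its private clock. This clock advances at pace
\begin{equation}
\label{eq:pace}
\theta_i=\prod_{k\ge i,\ J_k\text{ alive}}\Big(1+\frac{x_k(z_k)}{K}\Big)^{-1}.
\end{equation}
Algorithm~\ref{alg:pace} summarizes the scheme. The tolerance $\gamma>1$ is needed because the least bill may not be attained.

\begin{algorithm}
\caption{PACE with tolerance $\gamma$}
\label{alg:pace}
\If{job $J_i$ arrives}{
Choose a plan $\pi_i$ with $\Gamma_i(\pi_i)\le\gamma\inf_\pi\Gamma_i(\pi)$, by a fixed rule that ignores all observations\;
Set $z_i=a_i$ and give the plan its own independent random bits\;
}
At all times, execute the plan of each alive job $J_i$ at the pace \eqref{eq:pace}\;
\end{algorithm}

\subsection{Resource augmentation analysis}
Under the rule \eqref{eq:pace}, the harm that a job does to the others is exactly linear in its machine usage. This is why phases, clones and stragglers play no further role in the analysis.

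\begin{lemma}
\label{lem:pace}
The clocks of PACE are well defined, and PACE uses at most $M$ machines. For every $i$, we have $\beta_{i-1}\le\beta_i$ pointwise and $\Ex[A_i]-\Ex[A_{i-1}]=\Gamma_i(\pi_i)<\infty$.
\end{lemma}

The proof is in Appendix~\ref{app:pace}. Comparing each bill with that of the plan induced by the benchmark gives our main theorem.

\begin{Theorem}
\label{thm:pace}
Consider independent jobs with arbitrary acyclic precedence constraints, in the speedup model or the race model, whose distributions are disclosed on arrival. For $\epsilon>0$ and $1<\gamma<1+\epsilon$, PACE is $(1+\epsilon)$-speed
\[
\frac{\gamma(2+\epsilon)}{1+\epsilon-\gamma}\text{-competitive}
\]
against all policies. The ratio is at most $2+2/\epsilon$ when $\gamma$ is close enough to $1$. If the least bills are attained, one may take $\gamma=1$, and the ratio is $1+2/\epsilon$.
\end{Theorem}

Appendix~\ref{app:thm1} contains the proof.

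\begin{remark}
Theorem~\ref{thm:pace} does not require finite variance, so it covers heavy-tailed durations. In the race model with progress reports, the benchmark includes schemes based on straggler detection as well as those based on cloning. For deterministic workloads, the comparison is with the offline optimum.
\end{remark}

\section{Online Scheduling: Two moments and the speedup functions are known}
\label{sec:hdf}
We now consider MapReduce jobs in the speedup model. Phase $c\in\{m,r\}$ of $J_i$ has $n_i^c$ tasks with a common speedup function $s_i^c$. Their workloads $p_i^{c,j}$ have mean $E_i^c>0$ and standard deviation $\sigma_i^c<\infty$. All workloads are independent and are observed only through task completions. On arrival, the scheduler learns $w_i$, $n_i^c$, $s_i^c$, $E_i^c$ and $\sigma_i^c$. Empty phases are omitted from all sums. Put
\[
\Delta_i^c=(\sigma_i^c/E_i^c)^2,\qquad \Delta=\max_{i,c}\Delta_i^c .
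\]

A policy is \emph{non-preemptive} if it launches each task with some number $x\in\{1,\dots,M\}$ of copies and then processes it at rate $s_i^c(x)$ until it ends. Launch times and copy numbers may depend on everything observed so far. These are the decisions allowed by the stochastic program of \cite{XL}.

\subsection{Task-Cloning Algorithm Design}
The price $\beta_{i-1}$ cannot be computed from two moments. Our second algorithm, \emph{Highest Density First with Priced Cloning} (HDF+PC), takes its prices from a deterministic virtual server instead. Let $0<\epsilon\le1$ and $\eta=\epsilon/5$. For $x\in\{1,\dots,M\}$, define
\begin{equation}
\label{eq:defs}
d_i^c(x)=\frac{E_i^c}{s_i^c(x)},\qquad
\bar v_i^c(x)=\frac{n_i^c\,x\,d_i^c(x)}{M},\qquad
\kappa_i^c=2+\Delta_i^c+\sqrt{n_i^c\Delta_i^c}.
\end{equation}
With $x$ copies per task, $d_i^c(x)$ is the mean task duration and $M\bar v_i^c(x)$ is the mean machine time of the phase. The factor $\kappa_i^c$ is an allowance for stragglers. A choice $(x_i^m,x_i^r)$ of copy numbers gives $J_i$ a \emph{nominal volume} $\bar v_i$, a \emph{density} $\rho_i$ and a \emph{length} $h_i$:
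\[
\bar v_i=\sum_c\bar v_i^c(x_i^c),\qquad
\rho_i=\frac{w_i}{\bar v_i},\qquad
h_i=\bar v_i+\sum_c\kappa_i^c\,d_i^c(x_i^c).
\]

The virtual server receives the volume $\bar v_k$ at time $a_k$. It works at rate $1+\eta$, always on an unfinished job of highest density. Suppose that it receives only $J_1,\dots,J_i$, and let $u_k(t)$ be the remaining volume of $J_k$, taken to be zero before $a_k$. Define
\[
q_i(t)=\sum_{k\le i}\rho_ku_k(t),\qquad \Phi_i=\int_0^\infty q_i(t)\,dt,
\]
with $q_0=0$. The quantity $\Phi_i$ is the fractional weighted flowtime of the virtual server.

In the real cluster, the \emph{class} of $J_i$ is $\lfloor\log_2\rho_i\rfloor$. Its \emph{demand} is $x_i^c$ machines for each unfinished task of its current phase $c$. Algorithm~\ref{alg:hdf} gives the details. The rates in its last line are feasible by concavity.

\begin{algorithm}
\caption{HDF+PC}
\label{alg:hdf}
\If{job $J_i$ arrives}{
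Choose $(x_i^m,x_i^r)\in\{1,\dots,M\}^2$ to minimize $\Phi_i-\Phi_{i-1}+w_ih_i$, breaking ties by a fixed rule\;
}
\If{a job arrives or a task completes}{
Mark all $M$ machines as free\;
\For{each alive job $J_i$, by decreasing class and then by increasing index}{
Give $J_i$ the largest fraction $\theta\le1$ of its demand that the free machines allow\;
Run each unfinished task of its current phase $c$ on $\theta x_i^c$ machines at rate $(1+\epsilon)\theta s_i^c(x_i^c)$\;
}
}
\end{algorithm}

An arrival requires at most $M^2$ simulations of the virtual server. The number of arithmetic operations is therefore polynomial in $M$ and in the number of tasks. Note that copy numbers, densities and classes do not depend on the realized workloads.

\subsection{Deriving the upper bound}
The first lemma shows that the copy numbers are well chosen.

\begin{lemma}
\label{lem:plan}
Let $P$ be a non-preemptive policy that never runs more than $C$ tasks of one job at the same time. Then
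\[
\frac{\eta}{1+\eta}\,\Phi_N+\sum_iw_ih_i\le\big(8+3\Delta+2\sqrt{C\Delta}\big)\cost(P).
\]
\end{lemma}

The second lemma compares the real cluster with the virtual server.

\begin{lemma}
\label{lem:exec}
The flowtimes of HDF+PC at speed $1+\epsilon$ satisfy
\[
\Ex\Big[\sum_iw_iF_i\Big]\le4\Phi_N+\frac{12}{\eta}\sum_iw_ih_i .
\]
\end{lemma}

The proofs are in Appendices~\ref{app:plan} and~\ref{app:exec}. Each lemma loses a factor $1/\eta$, but the first loses it only on $\Phi_N$ and the second only on the lengths. The two losses therefore do not multiply.

\begin{Theorem}
\label{thm:hdf}
Consider MapReduce jobs in the speedup model, with independent workloads that are observed only through completions. Suppose that their means, variances and speedup functions are disclosed on arrival. For $0<\epsilon\le1$, HDF+PC is $(1+\epsilon)$-speed
\[
\frac{60}{\epsilon}\big(8+3\Delta+2\sqrt{C\Delta}\big)\text{-competitive}
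\]
against the non-preemptive policies that run at most $C$ tasks of one job at the same time. The choice $C=M$ covers all non-preemptive policies.
\end{Theorem}

\begin{proof}
Since $1+\eta\le3$, the bound of Lemma~\ref{lem:exec} is at most $12/\eta=60/\epsilon$ times the left-hand side in Lemma~\ref{lem:plan}.
\end{proof}

\begin{remark}
In \cite{XL}, $C$ is introduced as the largest number of copies of a task in the optimal schedule, and is used to bound the number of tasks of one job that contribute at a given time. We adopt the second meaning. Both quantities are at most $M$ for a non-preemptive policy. As $\epsilon\to0$, the ratio of Theorem~\ref{thm:hdf} has smaller order than $C/\epsilon^2$ whenever $\Delta=o(C/\epsilon)$. For bounded $\Delta$ it is $O(\sqrt C/\epsilon)$. HDF+PC evaluates the speedup functions, which SRPTMS+C does not need to do.
\end{remark}

\section{A matching lower bound}
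\label{sec:lower}
The factor $1/\epsilon$ is already forced by the barrier between the two phases. A job with a long reduce task should finish its map tasks at once. Yet this may leave a machine idle afterwards, and whether the lost capacity matters depends on later arrivals.

\begin{Theorem}
\label{thm:lower}
Let $M=3$ and $0<\epsilon\le1/60$. In both execution models, every randomized online algorithm of speed $1+\epsilon$ has competitive ratio at least $1/(34320\,\epsilon)$ against non-preemptive policies. This holds for MapReduce jobs whose workloads are deterministic and disclosed on arrival.
\end{Theorem}

Appendix~\ref{app:lower} gives the construction. We have not optimized the constant. The instances have $\Delta=0$ and $C\le3$, so they lie within the scope of both Theorem~\ref{thm:pace} and Theorem~\ref{thm:hdf}.

\section{Conclusions}
\label{sec:conclusion}
For independent jobs with known workload distributions, on a cluster that allows preemption and time-sharing, the best competitive ratio for weighted flowtime at speed $1+\epsilon$ is $\Theta(1/\epsilon)$ as $\epsilon\to0$. The upper bound does not depend on the number of machines, tasks or copies. For MapReduce jobs with independent workloads, two moments and the speedup functions give the same order in $\epsilon$ in polynomial time. That second bound is against non-preemptive policies and has a factor depending on $\Delta$ and $C$. We do not know whether this factor can be removed, or whether the order $1/\epsilon$ can be reached without the speedup functions. The algorithms also remain to be tested on cluster traces, where preemption has a cost.

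\appendix

\subsection{Proof of Lemma \ref{lem:pace}}
\label{app:pace}
\begin{proof}
Fix all workloads and random bits. Let $T_i$ be the completion time of $J_i$ on its private clock, and define
\[
g_i(z)=z+\frac1K\int_0^zx_i(u)\,du .
\]
Since $0\le x_i\le M$, the map $g_i$ is an increasing bi-Lipschitz bijection of $[0,\infty)$. Moreover $g_i(z)\ge z$, with equality for $z\le a_i$.

Extend the clocks to all times by starting them at $0$ and taking the product in \eqref{eq:pace} over all $k\ge i$. A job that is not alive contributes the factor $1$, so this changes nothing for alive jobs, and $z_i(t)=t$ for $t\le a_i$. Put $z_{N+1}(t)=t$ and $\theta_{N+1}=1$. The rule \eqref{eq:pace} now reads
\begin{equation}
\label{eq:rec}
\theta_i\big(1+x_i(z_i)/K\big)=\theta_{i+1}.
\end{equation}
In other words, $g_i\circ z_i$ and $z_{i+1}$ have the same derivative almost everywhere. Its unique solution is $z_i=g_i^{-1}\circ z_{i+1}$. By Proposition~\ref{prop:plans}(a) and \eqref{eq:rec}, the number of machines in use is
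\[
\sum_i\frac{\theta_ix_i(z_i)}{1+\epsilon}=M\sum_i(\theta_{i+1}-\theta_i)=M(1-\theta_1)\le M .
\]

The plan of a job does not depend on later jobs. Applying the formula for the clocks to $\mathcal S_i$, we find that $J_k$, $k\le i$, completes at time $f_k^{(i)}=g_i\circ\dots\circ g_k(T_k)$. Hence $f_i^{(i)}=g_i(T_i)$, and $f_k^{(i)}=g_i(f_k^{(i-1)})\ge f_k^{(i-1)}$ for $k<i$. This proves $W_{i-1}\le W_i$, and so $\beta_{i-1}\le\beta_i$. It also gives
\begin{align*}
A_i-A_{i-1}
&=w_i(T_i-a_i)+\frac{w_i}{K}\int_0^{T_i}x_i(z)\,dz+\sum_{k<i}\frac{w_k}{K}\int_0^{f_k^{(i-1)}}x_i(z)\,dz\\
&=w_i(T_i-a_i)+\frac1K\int_0^\infty\big(w_i+W_{i-1}(z)\big)x_i(z)\,dz .
\end{align*}
The last step uses that $x_i$ vanishes outside $[a_i,T_i)$ and that $a_k\le a_i$ for $k<i$.

The function $W_{i-1}$ depends only on the workloads and random bits of the first $i-1$ jobs. The pair $(T_i,x_i)$ depends only on those of $J_i$, because $\pi_i$ is chosen without reference to observations. The two are therefore independent, and the expectation of the last line is $\Gamma_i(\pi_i)$. This bill is finite, since $\beta_{i-1}$ is bounded, $x\le M$, and some plan has $\Ex[T]<\infty$.
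\end{proof}

\subsection{Proof of Theorem \ref{thm:pace}}
\label{app:thm1}
\begin{proof}
Let $P$ be a policy of finite cost. Let $F_i^*$ and $x_i^*(t)$ be the flowtime and machine usage of $J_i$ under $P$. Then $\int x_i^*\le MF_i^*$ and $\sum_ix_i^*(t)\le M$. The plan given by Proposition~\ref{prop:plans}(b) is among those over which the infimum in Algorithm~\ref{alg:pace} is taken. Since $\beta_{i-1}\le\beta_N$, we obtain
\[
\frac{\Gamma_i(\pi_i)}{\gamma}\le\Big(1+\frac1{1+\epsilon}\Big)w_i\Ex[F_i^*]+\frac1K\,\Ex\int_0^\infty\beta_N(t)\,x_i^*(t)\,dt .
\]
Sum over $i$. By Lemma~\ref{lem:pace} the bills add up to $\Ex[A_N]$, which also equals $\int\beta_N$. Thus
\[
\frac{\Ex[A_N]}{\gamma}\le\frac{2+\epsilon}{1+\epsilon}\cost(P)+\frac{\Ex[A_N]}{1+\epsilon}.
\]
As $\Ex[A_N]$ is finite, we may rearrange to get $(1+\epsilon-\gamma)\Ex[A_N]\le\gamma(2+\epsilon)\cost(P)$. The resulting ratio is continuous in $\gamma$ and equals $1+2/\epsilon$ at $\gamma=1$.
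\end{proof}

\subsection{Proof of Lemma \ref{lem:plan}}
\label{app:plan}
\begin{proof}
\emph{Step 1: the virtual server.}
For $\rho>0$, let $Q^i_\rho(t)$ be the backlog of a work-conserving server of rate $1+\eta$ that receives only the volumes $\bar v_k$ with $k\le i$ and $\rho_k\ge\rho$. In any schedule of $J_1,\dots,J_i$ on the virtual server, these jobs have remaining volume at least $Q^i_\rho(t)$. Serving the highest density first gives equality for every $\rho$ and $t$. Since $\sum_k\rho_ku_k=\int_0^\infty\sum_{k:\rho_k\ge\rho}u_k\,d\rho$, it follows that
\begin{equation}
\label{eq:layers}
q_i(t)=\int_0^\infty Q^i_\rho(t)\,d\rho ,
\end{equation}
and that no schedule has fractional weighted flowtime below $\Phi_i$. Adding a job cannot reduce a backlog, so $q_{i-1}\le q_i$. Also, $q_{i-1}$ is nonincreasing on $[a_i,\infty)$, because none of its jobs arrives after $a_i$.

\emph{Step 2: the cost of inserting a job.}
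Fix copy numbers for $J_i$ and a time $t\ge a_i$. Interrupt the virtual schedule of the first $i-1$ jobs at $t$, serve all of $J_i$, and then resume. The interruption lasts $\bar v_i/(1+\eta)$. By Step 1,
\begin{equation}
\label{eq:insert}
\Phi_i-\Phi_{i-1}\le w_i(t-a_i)+\frac{w_i\bar v_i}{2}+\frac{\bar v_i\,q_{i-1}(t)}{1+\eta}.
\end{equation}
Let $\alpha_i$ be the minimum found by Algorithm~\ref{alg:hdf} when $J_i$ arrives. Let $\alpha_i^c$ be the infimum, over $t\ge a_i$ and $x\in\{1,\dots,M\}$, of
\begin{equation}
\label{eq:alpha}
w_i(t-a_i)+w_i\kappa_i^cd_i^c(x)+\frac32w_i\bar v_i^c(x)+\frac{\bar v_i^c(x)\,q_{i-1}(t)}{1+\eta}.
\end{equation}
Given one pair $(t^c,x^c)$ for each phase, apply \eqref{eq:insert} with the copy numbers $x^c$ and $t=\max_ct^c$. Then $t-a_i\le\sum_c(t^c-a_i)$ and $q_{i-1}(t)\le q_{i-1}(t^c)$. This shows that $\alpha_i\le\sum_c\alpha_i^c$.

\emph{Step 3: comparison with $P$.}
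We may assume that $\cost(P)$ is finite. Let $F_i^*$ and $x_i^*(t)$ be the flowtime and machine usage of $J_i$ under $P$. Consider a task of phase $c$ with workload $p$. Suppose that $P$ launches it at time $b$ with $x$ copies, so that it runs for time $\tau=p/s_i^c(x)$. For this $x$ and each $t\in[b,b+\tau]$, expression \eqref{eq:alpha} is at least $\alpha_i^c$. Replace $q_{i-1}$ by $q_N$, divide by $n_i^cd_i^c(x)$, and integrate over $t$. Using $\tau/d_i^c(x)=p/E_i^c$ and \eqref{eq:defs}, we get
\begin{equation}
\label{eq:task}
\frac{p\,\alpha_i^c}{n_i^cE_i^c}\le
\frac{w_i\,p\,(b-a_i+\tau/2)}{n_i^cE_i^c}+\frac{w_i\kappa_i^c\tau}{n_i^c}+\frac{3w_ix\tau}{2M}+\frac{x}{(1+\eta)M}\int_b^{b+\tau}q_N(t)\,dt .
\end{equation}

Take expectations and sum over all tasks of $J_i$. The left-hand sides add up to $\sum_c\alpha_i^c$. We bound the first three terms on the right in turn.

Nothing observed before the launch depends on $p$, so $(b,x)$ is independent of $p$. Since $b-a_i+\tau\le F_i^*$,
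\[
\Ex\big[p\,(b-a_i+\tau/2)\big]=E_i^c\,\Ex\big[b-a_i+(1+\Delta_i^c)\tau/2\big]\le E_i^c(1+\Delta/2)\,\Ex[F_i^*].
\]
The first terms therefore contribute at most $(1+\Delta/2)w_i\Ex[F_i^*]$ per phase.

The durations $\tau$ within a phase add up to at most $\min\{n_i^c,C\}F_i^*$. Since $\min\{n,C\}\le\sqrt{nC}$, the second terms contribute at most $(2+\Delta+\sqrt{C\Delta})w_i\Ex[F_i^*]$ per phase.

The products $x\tau$ of both phases add up to at most $MF_i^*$, so the third terms contribute at most $\frac32w_i\Ex[F_i^*]$ in total. Altogether,
\[
\alpha_i\le\big(8+3\Delta+2\sqrt{C\Delta}\big)w_i\Ex[F_i^*]+\frac{1}{(1+\eta)M}\,\Ex\int_0^\infty q_N(t)\,x_i^*(t)\,dt .
\]
Finally, sum over $i$. The left-hand side becomes $\Phi_N+\sum_iw_ih_i$. The last terms add up to at most $\Phi_N/(1+\eta)$, because $\sum_ix_i^*(t)\le M$. Rearranging proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:exec}}
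\label{app:exec}
\begin{proof}
Define the \emph{real volume} and the \emph{span} of $J_i$ by
\[
v_i=\sum_c\frac{x_i^c}{Ms_i^c(x_i^c)}\sum_jp_i^{c,j},\qquad
\ell_i=\sum_c\frac{\max_jp_i^{c,j}}{s_i^c(x_i^c)} .
\]
The $v_i$ are independent, and $\Ex[v_i]=\bar v_i$. Remaining real volume is defined in the same way from the remaining workloads. Call an alive job \emph{satisfied} when it receives its whole demand. Algorithm~\ref{alg:hdf} has three properties:
\begin{enumerate}
\item[(i)] A job that holds $y$ machines loses real volume at rate $(1+\epsilon)y/M$.
\item[(ii)] Job $J_i$ is satisfied for a total time of at most $\ell_i/(1+\epsilon)$.
\item[(iii)] If an alive job is not satisfied, then it and the jobs of higher priority hold all $M$ machines.
\end{enumerate}

\emph{Step 1: moments of one job.}
We claim that
\begin{equation}
\label{eq:moments}
\bar v_i\Ex[\ell_i]+\Ex[v_i\ell_i]+\Var(v_i)+\bar v_i^2\le3\bar v_ih_i .
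\end{equation}
Drop the index $i$. Write $d^c=d^c(x^c)$ and $B=\sum_c\kappa^cd^c$, and let $p^c_{\max}$ be the largest workload of phase $c$. From $p^c_{\max}\le E^c+(\sum_j(p^{c,j}-E^c)^2)^{1/2}$ and Jensen's inequality,
\[
\Ex[p^c_{\max}]\le E^c\big(1+\sqrt{n^c\Delta^c}\big)\le\kappa^cE^c .
\]
Hence $\Ex[\ell]\le B$. If $p$ is a workload of phase $c$, then $p^c_{\max}$ is at most $p$ plus the largest of the other workloads of that phase. By independence,
\[
\Ex[p\,p^c_{\max}]\le(E^c)^2(1+\Delta^c)+(E^c)^2\big(1+\sqrt{n^c\Delta^c}\big)=\Ex[p]\,\kappa^cE^c .
\]
The bound $\Ex[p\,p^c_{\max}]\le\Ex[p]\kappa^cE^c$ also holds, by independence, when $p$ belongs to the other phase. As $v$ is a nonnegative linear combination of the workloads, $\Ex[v\ell]\le\bar vB$. Lastly,
\[
\Var(v)=\sum_c\bar v^c(x^c)\,\frac{x^c}{M}\,d^c\Delta^c\le\bar vB .
\]
Since $h=\bar v+B$, these three bounds give \eqref{eq:moments}.

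\emph{Step 2: auxiliary queues.}
Take a set $X$ of job indices, real numbers $\xi_i$ and a rate $\nu>0$. Let $L[X,\xi,\nu]$ be the process that starts at zero and decreases at rate $\nu$ while positive, and whose value $L$ is replaced by $\max\{L+\xi_i,0\}$ when a job $i\in X$ arrives. Simultaneous arrivals are handled in index order. Write $X(j,t)=\{i\in X:i\ge j,\ a_i\le t\}$. Induction over the arrivals gives the usual formula
\begin{equation}
\label{eq:lindley}
L[X,\xi,\nu](t)=\max\Big\{0,\ \max_{j\in X,\,a_j\le t}\Big(\sum_{i\in X(j,t)}\xi_i-\nu(t-a_j)\Big)\Big\}.
\end{equation}

Fix an integer $l$. Let $G$ be the set of jobs of class $l$, and let $H$ be the set of jobs of class at least $l$. Define
\begin{align*}
Q&=L[H,\bar v,1+\eta], & Y^+&=L[H,v-\bar v,\eta],\\
R&=L[H,v,1+2\eta], & Y^-&=L[G,\bar v-v,\eta].
\end{align*}
Then $Q$ is the backlog $Q^N_{2^l}$ from \eqref{eq:layers}, and \eqref{eq:lindley} gives $R\le Q+Y^+$.

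Let $Y$ be one of $Y^+$ and $Y^-$, with inputs $\xi_i$. Between arrivals, $Y^2$ decreases at rate $2\eta Y$. When $J_i$ arrives, $Y^2$ changes by at most $2Y\xi_i+\xi_i^2$, where $Y$ is the value just before this job is added. That value depends only on jobs of smaller index, and $\Ex[\xi_i]=0$. So the expected change is at most $\Var(v_i)$. Since $Y$ starts and ends at zero, $2\eta\,\Ex\int Y\le\sum_{i\in H}\Var(v_i)$. Therefore
\begin{equation}
\label{eq:noise}
\Ex\int_0^\infty(Y^++Y^-)\,dt\le\frac1\eta\sum_{i\in H}\Var(v_i).
\end{equation}

\emph{Step 3: the effect of limited parallelism.}
Let $V(t)$ be the remaining real volume, under HDF+PC, of the jobs of $H$ that have arrived by time $t$. Put
\[
D=V-R,\qquad Z(t)=\max\Big\{0,\ \max_{0\le u\le t}\big(D(u)-\eta(t-u)\big)\Big\}.
\]
An arrival raises $V$ and $R$ by the same amount. Hence $D$ and $Z$ are continuous and piecewise linear, and both vanish at time $0$ and at all large times.

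Call a time \emph{loose} if the jobs of $H$ hold fewer than $M$ machines. At loose times $D'\le1+2\eta$. At other times, (i) gives $D'\le1+2\eta-(1+\epsilon)\le-\eta$. For almost every $t$ with $Z(t)>0$, either $Z>D$ and $Z'=-\eta$, or $Z=D\le V$ and $Z'=D'$. Thus, almost everywhere,
\[
ZZ'\le-\eta Z+(1+\epsilon)\,V\cdot\mathbf 1[t\text{ is loose}].
\]
The left-hand side integrates to zero. By (iii), every alive job of $H$ is satisfied at a loose time. By (ii), the integral of $V$ over the loose times is then at most $\sum_{i\in H}v_i\ell_i/(1+\epsilon)$. We conclude that
\begin{equation}
\label{eq:Z}
\int_0^\infty Z\,dt\le\frac1\eta\sum_{i\in H}v_i\ell_i .
\end{equation}

\emph{Step 4: the alive jobs of one class.}
Let $j\in G$ be alive at time $t$. Let $V_j$ and $R_j$ be the values of $V$ and $R$ at time $a_j$ just before $J_j$ is added, so that $V_j-R_j=D(a_j)$. By (i)--(iii), during $[a_j,t]$ the cluster processes at least $(1+\epsilon)(t-a_j)-\ell_j$ real volume of $J_j$ and of jobs with higher priority. Each such other job lies in $H$, and if its index exceeds $j$, it lies outside $G$. Hence
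\[
(1+\epsilon)(t-a_j)-\ell_j\le V_j+v_j+\sum_{i\in H(j,t)}v_i-\sum_{i\in G(j,t)}v_i .
\]
The definitions of $R$, $Z$ and $Y^-$ give
\begin{align*}
R_j+\sum_{i\in H(j,t)}v_i-(1+2\eta)(t-a_j)&\le R(t),\\
V_j-R_j-\eta(t-a_j)&\le Z(t),\\
\sum_{i\in G(j,t)}(\bar v_i-v_i)-\eta(t-a_j)&\le Y^-(t).
\end{align*}
Add the four inequalities. With $\epsilon=5\eta$ and $R\le Q+Y^+$, we obtain
\begin{equation}
\label{eq:old}
\eta(t-a_j)-\ell_j-v_j+\sum_{i\in G(j,t)}\bar v_i\le\big(Q+Y^++Y^-+Z\big)(t).
\end{equation}

Call an alive job $j\in G$ \emph{old} at time $t$ if $\eta(t-a_j)\ge\ell_j+v_j$. If there are old jobs, apply \eqref{eq:old} to the one with the smallest index $j$. All old jobs belong to $G(j,t)$, so their total nominal volume is at most the right-hand side of \eqref{eq:old}. On the other hand, job $j$ is alive without being old for a time of at most $(\ell_j+v_j)/\eta$. Integrating over $t$ gives
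\[
\sum_{j\in G}\bar v_jF_j\le\frac1\eta\sum_{j\in G}\bar v_j(\ell_j+v_j)+\int_0^\infty\big(Q+Y^++Y^-+Z\big)\,dt .
\]
Take expectations and apply \eqref{eq:noise}, \eqref{eq:Z} and \eqref{eq:moments}. Since $G\subseteq H$,
\begin{equation}
\label{eq:class}
\Ex\Big[\sum_{j\in G}\bar v_jF_j\Big]\le\int_0^\infty Q^N_{2^l}(t)\,dt+\frac3\eta\sum_{i:\,\rho_i\ge2^l}\bar v_ih_i .
\end{equation}

\emph{Step 5: summing over the classes.}
Multiply \eqref{eq:class} by $2^{l+1}$ and sum over all integers $l$. A job of class $l$ has $w_j\le2^{l+1}\bar v_j$, so the left-hand side is at least $\Ex[\sum_jw_jF_j]$. We have $Q^N_\rho\ge Q^N_{2^l}$ for $\rho\in(2^{l-1},2^l]$, so \eqref{eq:layers} gives $\sum_l2^{l+1}Q^N_{2^l}\le4q_N$. Finally, $\sum_{l:\,2^l\le\rho_i}2^{l+1}\le4\rho_i$ and $\rho_i\bar v_i=w_i$. The right-hand side is therefore at most $4\Phi_N+(12/\eta)\sum_iw_ih_i$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
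\label{app:lower}
\begin{proof}
We use tasks that gain nothing from cloning. In the speedup model, let $s(x)=\min\{x,1\}$. In the race model, let all copies of a task have the same workload, and measure the work done on a task by its most advanced copy. With $S=1+\epsilon$, the algorithm then does work at rate at most $S$ on each task and at most $3S$ in total. The weight of every job equals its total workload.

\emph{The two instances.}
Both instances contain two jobs that arrive at time $0$. Job $J_1$ has six map tasks of workload $1$ and one reduce task of workload $3$. Job $J_2$ has one map task of workload $3$. The second instance also contains a job $J_3$ that arrives at time $3$ and has two map tasks of workload $3$.

Put $t_1=5$ and $t_2=6$. Instance $k\in\{1,2\}$ ends with a stream of $n$ jobs, which arrive at times $t_k,t_k+\delta,\dots,t_k+(n-1)\delta$, where $\delta=6/(\epsilon n)$. Each has three map tasks of workload $\delta$. Choose $n$ so large that $3\delta^2n\le1$.

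\emph{The benchmark.}
In the first instance, run the map tasks of $J_1$ during $[0,2]$. Then run its reduce task and $J_2$ during $[2,5]$. This costs $9\cdot5+3\cdot5=60$. In the second instance, during $[0,3]$ run $J_2$ on one machine and the map tasks of $J_1$ on the other two. Then run the reduce task and $J_3$ during $[3,6]$. This costs $9\cdot6+3\cdot3+6\cdot3=81$. In both cases each stream job is served on arrival, at a total cost of $3\delta^2n\le1$. The two schedules are non-preemptive, and their costs add up to at most $143$.

\emph{The backlog of the algorithm.}
Fix the random bits of the algorithm. It behaves identically on the two instances before time $3$. Let $y\in[0,2]$ be the work done on $J_2$ by time $2/S$. Let $U_k$ be the unfinished work at time $t_k$ in instance $k$, not counting the stream.

The map tasks of $J_1$ cannot all finish before time $2/S$, and at that time at least $y$ of their work remains. So the reduce task starts no earlier than $(2+y/3)/S$. In the first instance it receives at most $5S-2-y/3$ work by time $5$. Hence
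\[
U_1\ge y/3-5\epsilon .
\]
In the second instance, by time $3$ the algorithm has done at most $6+(3S-2)$ work on $J_1$ and at most $y+(3S-2)$ on $J_2$. It does at most $9S$ further work by time $6$. The three jobs have total workload $18$, so
\[
U_2\ge18-(2+15S+y)=1-y-15\epsilon .
\]
It follows that $3U_1+U_2\ge1-30\epsilon\ge1/2$. By the Cauchy--Schwarz inequality, $U_1^2+U_2^2\ge1/40$.

\emph{The cost of the backlog.}
For $0\le u<6/\epsilon$, the stream has released at least $3u$ work by time $t_k+u$. The unfinished work at that time is thus at least $U_k-3\epsilon u$, and so is the alive weight. Since $U_k\le18$, we have $U_k/(3\epsilon)\le6/\epsilon$. The cost of the algorithm on instance $k$ is therefore at least
\[
\int_0^{U_k/(3\epsilon)}(U_k-3\epsilon u)\,du=\frac{U_k^2}{6\epsilon}.
\]
The two costs add up to at least $1/(240\epsilon)$ for every choice of the random bits, and hence also in expectation. On one of the two instances, the ratio is at least $1/(240\cdot143\,\epsilon)=1/(34320\,\epsilon)$.
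\end{proof}

\end{document}
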